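\documentclass[12pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem*{theor}{Theorem}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{\bf A Short Proof of the Gaussian Approximation\\
for Empirical Processes in the Schatte Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Consider a random walk $S_0=0$, $S_k=X_1+\dots+X_k$ with i.i.d.\ steps. Fix a
real number $x\ne0$, and write $F_n(s)$ for the proportion of the fractional
parts $\{S_1x\},\dots,\{S_nx\}$ that do not exceed $s$. For $0\le s\le1$, let
$f_s$ be the function of period $1$ given by $f_s(y)=I\{y\le s\}-s$ on $(0,1]$.
With $U$ uniform on $(0,1)$ and independent of the walk, set
\[
\Gamma(s,t)=\min(s,t)-st+\sum_{k=1}^\infty\E f_s(U)f_t(U+S_kx)
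+\sum_{k=1}^\infty\E f_t(U)f_s(U+S_kx).
\]

\begin{theor}
Assume that $X_1$ is bounded and has a bounded density. Then an extension of the
probability space carries mean zero Gaussian processes $K_n(s)$, $0\le s\le1$,
whose covariance functions $\Gamma_n$ satisfy
\begin{equation}\label{cov}
\sup_{0\le s,t\le1}|\Gamma_n(s,t)-\Gamma(s,t)|=O\bigl(n^{-1/5}\log^3n\bigr),
\end{equation}
and for which
\begin{equation}\label{as}
\sup_{0\le s\le1}\bigl|\sqrt n\,(F_n(s)-s)-K_n(s)\bigr|
=O\bigl(n^{-1/10}\log^{5/2}n\bigr)\qquad\text{a.s.}
\end{equation}
\end{theor}

This contains the theorem of Raseta \cite{Ra}, where the bounds are
$O(n^{-\alpha})$ for all $\alpha<1/8$ and $O(n^{-\gamma})$ for all
$\gamma<1/16$. (There $\min(s,t)-st$ appears as $s(1-t)$, its value for
$s\le t$.) The model goes back to Schatte \cite{Sch}; for weak convergence of
its empirical process see \cite{BBR,BB}. The proof in \cite{Ra} replaces long
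and short blocks by independent ones and computes their variances. It then
applies a multivariate coupling inequality from \cite{BM}, which rests on a
theorem of Zaitsev, and estimates the fluctuations between grid points.
Dedecker, Merlev\`ede and Rio \cite{DMR} obtain, by a much longer argument, an
approximation by a Kiefer process for stationary absolutely regular sequences.
For the stationary walk $\{U+S_kx\}$ it gives the rate $n^{-1/6}$ in \eqref{as},
up to logarithms. Our contribution is therefore the proof rather than the
exponents.

We count the sample points in all dyadic intervals down to a scale at which the
points are separated, so that no fluctuations are left to estimate. After a
little Gaussian noise is added, the martingale part of the vector of counts is
close to a Gaussian vector in total variation, and so can be made \emph{equal}
to it with high probability. No independent blocks are constructed and no
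coupling theorem is quoted. Apart from basic analysis and probability we use
only Azuma's inequality \cite{Az}: a sum of $m$ martingale differences, each
bounded by $c$, exceeds $v>0$ in absolute value with probability at most
$2\exp(-v^2/(2mc^2))$.

The individual ideas are known. Lemma~\ref{mix} is classical (cf.\ \cite{Sch}),
and the martingale in Lemma~\ref{mart} is that of Gordin and Lif\v sic
\cite{GL}. Lemma~\ref{couple} is a variant of Yurinskii's coupling
(see \cite[Chapter 10]{Po}, \cite{CMU} for martingales, and \cite{CMU2} for the
dependence on the dimension), with the elementary maximal coupling in place of
Strassen's theorem. It treats dependence by telescoping, as in Rio \cite{Rio}.
Lindeberg's method is combined with a dyadic representation in \cite{DMR}.

\bigskip
Since $xX_1$ satisfies the same assumptions as $X_1$, we take $x=1$. The letter
$C$ denotes positive constants depending only on the law of $X_1$; in
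particular, they never depend on a dimension. We write $|\cdot|$ for the
Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix, and
$\langle B,B'\rangle=\operatorname{tr}(B^\top B')$. A function
$g:\R\to\R^d$ is called \emph{centered} if it is bounded, Borel measurable, has
period $1$, and $\int_0^1g=0$. Let $\F_k=\sigma(X_1,\dots,X_k)$ and
$Pg(y)=\E g(y+X_1)$, so that $P^kg(y)=\E g(y+S_k)$.

\begin{lemma}\label{mix}
There is $\rho\in(0,1)$ such that $|P^kg(y)|\le C\rho^k\int_0^1|g|$ for every
centered $g$, every $y$ and every $k\ge1$.
\end{lemma}

\begin{proof}
Let $p_k$ be the density of $\{S_k\}$. By assumption $p_1$ is bounded, so its
Fourier coefficients $c_m$ are square summable. Also $|c_m|<1$ for $m\ne0$,
because $X_1$ is not concentrated on a countable set. Hence
$\sup_{m\ne0}|c_m|\le\rho$ for some $\rho\in(0,1)$, and for $k\ge2$
\[
|p_k-1|\le\sum_{m\ne0}|c_m|^k\le\rho^{k-2}\sum_{m\ne0}|c_m|^2\le C\rho^k
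\qquad\text{a.e.}
\]
The bound $|p_k-1|\le C\rho^k$ holds trivially for $k=1$. Now use
$P^kg(y)=\int_0^1g(y+z)(p_k(z)-1)\,dz$.
\end{proof}

For centered $g$ we can thus define $Rg=\sum_{k\ge1}P^kg$, and
\begin{equation}\label{R}
\sup|Rg|\le C\int_0^1|g|.
\end{equation}
In particular, the series defining $\Gamma$ converge, and
\begin{equation}\label{Gamma}
\Gamma(s,t)=\int_0^1\bigl(f_sf_t+f_s\,Rf_t+f_t\,Rf_s\bigr).
\end{equation}
Since $|f_t|\le1$ and $\int_0^1|f_s-f_{s'}|\le2|s-s'|$, relations \eqref{R} and
\eqref{Gamma} show that $\Gamma$ is Lipschitz on $[0,1]^2$.

\begin{lemma}\label{mart}
Let $g$ be centered, $|g|\le b$, and put
\begin{gather*}
u=g+Rg,\qquad D_k=u(S_k)-Rg(S_{k-1}),\qquad M_n(g)=D_1+\dots+D_n,\\
V=P(uu^\top)-(Rg)(Rg)^\top,\qquad \Sigma=\int_0^1V .
\end{gather*}
\begin{itemize}
\item[\rm(i)] $|D_k|\le Cb$ and $\bigl|M_n(g)-\sum_{k=1}^ng(S_k)\bigr|\le Cb$.
\item[\rm(ii)] $\E(D_k\mid\F_{k-1})=0$ and
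$\E(D_kD_k^\top\mid\F_{k-1})=V(S_{k-1})$.
\item[\rm(iii)] $\Sigma$ is positive semidefinite. If $a^\top g=f_s$ and
$\tilde a^\top g=f_t$ for some vectors $a,\tilde a$, then
$a^\top\Sigma\tilde a=\Gamma(s,t)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $M_n(g)-\sum_{k=1}^ng(S_k)=Rg(S_n)-Rg(0)$, so (i) follows from
\eqref{R}. As $Pu=Rg$, the vector $u(y+X_1)$ has mean $Rg(y)$ and covariance
matrix $V(y)$. This gives (ii) and shows that $\Sigma$ is positive
semidefinite. Finally, $P$ preserves integrals over a period, whence
\[
\Sigma=\int_0^1\bigl(uu^\top-(Rg)(Rg)^\top\bigr)
=\int_0^1\bigl(gg^\top+g(Rg)^\top+(Rg)g^\top\bigr).
\]
Comparison with \eqref{Gamma} gives (iii).
\end{proof}

\begin{lemma}\label{couple}
In the setting of Lemma~\ref{mart}, let $N\ge1$ and $\sigma>0$. After adjoining
random variables independent of the walk, one can define random vectors
$Z\sim\mathcal N(0,\Id)$ and $T\sim\mathcal N(0,N\Sigma+\sigma^2\Id)$ such that
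\[
\Prob\bigl(T\ne M_N(g)+\sigma Z\bigr)\le
C\Bigl(\frac{Nb^3}{\sigma^3}+\frac{b^2}{\sigma^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Write $M_k=M_k(g)$, with $M_0=0$. Take $Z\sim\mathcal N(0,\Id)$ and
$G_1,\dots,G_N\sim\mathcal N(0,\Sigma)$, independent of each other and of the
walk. From $\E|G_k|^4\le3(\operatorname{tr}\Sigma)^2\le Cb^4$ we get
$\E|G_k|^3\le Cb^3$. Fix a Borel set $A\subset\R^d$ and put
\[
h_k(v)=\Prob(v+G_{k+1}+\dots+G_N+\sigma Z\in A),\qquad0\le k\le N.
\]
This is the convolution of a $[0,1]$-valued function with the density of
$\sigma Z$. By rotation invariance of that density, the $r$-th derivative of
$h_k$ along any unit vector is bounded by $\sigma^{-r}\int_\R|\varphi^{(r)}|$,
where $\varphi$ is the standard normal density on the line. By polarization, the
same bound holds for mixed derivatives along unit vectors, up to a factor
depending only on $r$. Thus the Hessian satisfies
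\begin{equation}\label{hess}
\|h_k''(v)\|\le C\sigma^{-2},\qquad
\|h_k''(v)-h_k''(w)\|\le C\sigma^{-3}|v-w|.
\end{equation}
Taylor's formula at $M_{k-1}$ and Lemma~\ref{mart}(i),(ii) now give
\begin{align}
\E h_k(M_k)-\E h_{k-1}(M_{k-1})
&=\E h_k(M_{k-1}+D_k)-\E h_k(M_{k-1}+G_k)\notag\\
&=\tfrac12\,\E\bigl\langle h_k''(M_{k-1}),V(S_{k-1})-\Sigma\bigr\rangle+r_k,
\label{taylor}
\end{align}
where $|r_k|\le Cb^3\sigma^{-3}$.

For any matrix $B$, the function $\langle B,V-\Sigma\rangle$ is centered and
bounded by $Cb^2\|B\|$. By Lemma~\ref{mix},
\begin{equation}\label{Vmix}
|\langle B,P^mV(y)-\Sigma\rangle|\le C\rho^mb^2\|B\|
\qquad\text{for all $B$, $y$ and $m\ge0$.}
\end{equation}
Write $h_k''(M_{k-1})=B_0+\dots+B_{k-1}$, where $B_0=h_k''(0)$ and
$B_i=h_k''(M_i)-h_k''(M_{i-1})$ for $i\ge1$. Each $B_i$ is $\F_i$-measurable,
and \eqref{hess} gives $\|B_0\|\le C\sigma^{-2}$ and $\|B_i\|\le Cb\sigma^{-3}$
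for $i\ge1$. Conditioning the $i$-th term on $\F_i$ and using \eqref{Vmix}, we
see that the last expectation in \eqref{taylor} has absolute value
\[
\Bigl|\sum_{i=0}^{k-1}\E\bigl\langle B_i,P^{k-1-i}V(S_i)-\Sigma\bigr\rangle\Bigr|
\le C\rho^{k-1}\frac{b^2}{\sigma^2}+C\frac{b^3}{\sigma^3}.
\]
Let $p$ be the density of $W=M_N+\sigma Z$ and $q$ that of
$\mathcal N(0,N\Sigma+\sigma^2\Id)$. Summing \eqref{taylor} over $1\le k\le N$,
with $A=\{q>p\}$, we obtain
\[
\varepsilon:=\int(q-p)^+=h_0(0)-\E h_N(M_N)
\le C\Bigl(\frac{Nb^3}{\sigma^3}+\frac{b^2}{\sigma^2}\Bigr).
\]
If $\varepsilon=0$, take $T=W$. Otherwise adjoin a uniform variable $\eta$ on
$(0,1)$ and a vector $W'$ with density $(q-p)^+/\varepsilon$, independent of
each other and of all the above. Let $T=W$ if $\eta\,p(W)\le q(W)$, and $T=W'$
if not. The second case has probability $1-\int\min(p,q)=\varepsilon$, and $T$
has density $\min(p,q)+(q-p)^+=q$.
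\end{proof}

\begin{proof}[Proof of the Theorem]
Put $K_n=0$ for $n<2^5$. For each integer $j\ge2$ we treat together all $n$ in
the range $j^5\le n<(j+1)^5$. Set
\[
N=j^5,\qquad L=\lceil12\log_2j\rceil,\qquad\sigma=j^2L,\qquad
H=\{i2^{-L}:0\le i\le2^L\}.
\]
Then $n-N\le Cj^4$, and $H$ has at most $Cj^{12}$ points. Let $g$ be the vector
whose coordinates are the centered indicators of dyadic intervals,
\[
f_{i2^{-l}}-f_{(i-1)2^{-l}},\qquad1\le l\le L,\quad1\le i\le2^l.
\]
For each $l$ their squares add up to $1-2^{-l}$, so $|g|\le\sqrt L$. For
$s\in H$, binary expansion splits $(0,s]$ into at most $L$ of these intervals.
Hence $f_s=a_s^\top g$ for a nonrandom $0$--$1$ vector $a_s$ with
$|a_s|^2\le L$.

Apply Lemma~\ref{couple} to $g$, $N$, $\sigma$ and $b=\sqrt L$, adjoining new
independent variables for each $j$. With $\bar s$ the largest point of $H$ not
exceeding $s$, define
\[
K_n(s)=n^{-1/2}a_{\bar s}^\top T,\qquad0\le s\le1.
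\]
This is a mean zero Gaussian process. By Lemma~\ref{mart}(iii) and the Lipschitz
property of $\Gamma$,
\[
\Gamma_n(s,t)=\frac Nn\,\Gamma(\bar s,\bar t\,)
+\frac{\sigma^2}n\,a_{\bar s}^\top a_{\bar t}
=\Gamma(s,t)+O(L^3/j)
\]
uniformly in $s$ and $t$. This is \eqref{cov}.

To prove \eqref{as}, consider the following four events.
\begin{itemize}
\item[(a)] $T\ne M_N(g)+\sigma Z$. By Lemma~\ref{couple}, the probability is at
most $Cj^{-1}L^{-3/2}$.
\item[(b)] $|a_s^\top Z|>L^{3/2}$ for some $s\in H$. Each $a_s^\top Z$ is normal
with mean zero and variance at most $L$, so the probability is at most
$Cj^{12}e^{-L^2/2}$.
\item[(c)] $|M_n(f_s)-M_N(f_s)|>\sigma$ for some $s\in H$ and some $n$ in the
range. By Azuma's inequality, the probability is at most $Cj^{16}e^{-L^2/C}$.
\item[(d)] $|\{S_m\}-\{S_k\}|\le2^{-L}$ for some $1\le k<m<(j+1)^5$. Given
$\F_{m-1}$, the density of $\{S_m\}$ is bounded by $C$, so the probability is at
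most $Cj^{10}2^{-L}\le Cj^{-2}$.
\end{itemize}
All four bounds are summable in $j$. Hence, almost surely, none of these events
occurs once $j$ is large. Almost surely, too, no $S_k$ with $k\ge1$ is an
integer, so that $n(F_n(s)-s)=\sum_{k=1}^nf_s(S_k)$ for all $n$ and $s$.

Take such a large $j$, any $n$ in its range and any $s\in[0,1]$. As (d) fails,
$(\bar s,s]$ contains at most one of the $n$ sample points. Also
$n(s-\bar s)\le n2^{-L}\le1$. By Lemma~\ref{mart}(i), therefore,
\[
|n(F_n(s)-s)-M_n(f_{\bar s})|\le C.
\]
As (a) fails and $M_N$ is linear in its argument,
$\sqrt n\,K_n(s)=M_N(f_{\bar s})+\sigma a_{\bar s}^\top Z$. As (b) and (c) fail,
we conclude that
\[
\bigl|n(F_n(s)-s)-\sqrt n\,K_n(s)\bigr|\le C+\sigma+\sigma L^{3/2}
\le Cn^{2/5}\log^{5/2}n.
\]
Division by $\sqrt n$ gives \eqref{as}.
\end{proof}

\end{document}
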